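# Imperfect Subgoal Verifiers: Polynomial-Time Backtracking on Derivations of Unknown Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic backtracking turns a constant-factor approximation of a value function into an accurate sampler for sequences. Theorem provers and recursive agents, however, generate trees: they split a goal into subgoals, and their verifiers score one subgoal at a time. The errors then multiply across all open subgoals, and the guarantees for sequences become exponential.

We show that this amplification can be removed. Suppose that the verifier is correct within a factor $K\ge2$ on each goal, and that target derivations typically have at most $H$ steps. Our algorithm, `SGB`, samples the target to total variation error $O(\delta)$ with $H^{O(\log K)}/\delta^2$ queries. It is told nothing about the shape of a derivation, which is random and depends on the actions taken. The exponent is optimal up to a constant factor. Thus the Sinclair–Jerrum theorem extends to arbitrary AND–OR trees for constant errors, and fails there for polynomially large errors.

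## 1 Introduction

A learned verifier is never exact, and a decoder that consults it many times may accumulate its errors. Rohatgi et al. (2025) showed that this is avoidable in autoregressive generation. Their algorithm, `VGB`, generalizes the random walk of Sinclair and Jerrum (1989). It samples accurately in polynomial time whenever the verifier estimates the value of the whole partial response within a constant factor.

In proof search, a tactic replaces one goal by several. The critic scores each goal separately, and the value of a partial proof is a product of such scores (Lample et al., 2022). The same structure appears in grammar-based generation and in recursive task decomposition. Here the natural assumption is that the verifier is accurate *per goal*, and the existing theory does not say whether that is enough.

**We prove that it is: constant error per goal can be corrected in polynomial time, however the model decomposes its goals.** Appendix A discusses related work.

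### 1.1 The Promise: Sampling with Subgoal Values

An action $a$ at a goal $g$ has a weight $w(g,a)$ and creates a list $\mathrm{sub}(g,a)$ of subgoals. We want to sample a finished derivation with probability proportional to the product of its weights. The total weight $V(g)$ of the derivations of $g$ satisfies
$$V(g)=\sum_a w(g,a)\prod_{g'\in \mathrm{sub}(g,a)}V(g'). \tag{1}$$
Given $V$, exact sampling is easy: choose an action in proportion to its term in (1), then handle the subgoals independently.

### 1.2 The Challenge: Errors Multiply across Open Subgoals

Suppose that we only know $V$ within a factor $K$. A partial derivation with $k$ open goals then has a value known only within $K^k$.

The classical way to keep $k$ logarithmic is to finish the smaller subproblem first (Sethi and Ullman, 1970). But the size of a subgoal's derivation is not known in advance. It is a random variable under the very distribution we are trying to sample, and two identical subgoals can have derivations of very different sizes.

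### 1.3 Our Contributions

**Pitfalls of sequential sampling (Section 3).** Applying `VGB` with the product of the scores can put exponentially small stationary mass on finished derivations, under every rule for choosing which open goal to expand.

**A polynomial-time sampler (Section 4).** Our main result, Theorem 4.1, is a sampler with cost $H^{O(\log K)}/\delta^2$. It assumes nothing about depth, balance, the number of goals, or the predictability of subgoal sizes. The algorithm is a reversible walk that may postpone a subgoal only while smaller copies of the same walk fail to solve it. It also estimates $V$, and it tolerates rare verifier errors of unbounded size (Theorem 4.3).

**Optimality of the exponent (Theorem 4.2).** A short planting argument shows that $\Omega(K^{\log_2H-2})$ queries are necessary. At constant accuracy, the query complexity is therefore $H^{\Theta(\log K)}$.

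### 1.4 Paper Organization

Section 2 defines the model, and Section 3 examines the obvious reductions. Section 4 gives the algorithm and its guarantees, and Section 5 lists open problems. The proofs of the theorems are in Appendices B–E.

## 2 Preliminaries

**General framework.** Let $\mathcal G$ be a set of goals and $\mathcal A$ a finite set of actions. Each pair $(g,a)$ has an ordered list $\mathrm{sub}(g,a)$ of zero, one or two goals, and a weight
$$w(g,a)=\pi_{\rm ref}(a\mid g)\,\tau(g,a).$$
Here $\pi_{\rm ref}$ is the base model and $\tau\ge0$ is a tilt. An action without subgoals is *closing*.

A *derivation* $T$ of $g$ is a finite tree consisting of an action at $g$ and a derivation of each resulting subgoal. We write $|T|$ for its number of nodes, $w(T)$ for the product of its weights, $T_v$ for the subtree at a node $v$, and $g_v$ for the goal at $v$. We assume $V(g)=\sum_Tw(T)<\infty$. When $V(g)>0$, the target distribution is
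$$\pi_g(T)=w(T)/V(g).$$
Only goals and derivations of positive weight will be considered.

The *level* of $T$ is $\mathrm{lev}(T)=\lceil\log_2|T|\rceil$. Level $k$ means $2^{k-1}<|T|\le2^k$. In particular, two trees of level at least $k$ have total size greater than $2^k$.

**Special cases.** If $\tau$ indicates that a proof checker accepts the step, then $\pi_g$ is the base prover conditioned on success. If goals are prefixes and no action has two subgoals, we recover the test-time alignment problem of Rohatgi et al. (2025).

**Access model.** A verifier is a function $\widehat V:\mathcal G\to\mathbb R_{\ge0}$. A *query* at $g$ returns $\widehat V(g)$. For each action of positive weight, it also returns that weight, the subgoals, and their verifier scores.

**Assumption 2.1 (Uniform error per goal).** For a known $K\ge2$, every goal satisfies $V(g)\le\widehat V(g)\le KV(g)$.

A two-sided error of $1+\varepsilon_V$ gives this after rescaling, with $K=\max\{2,(1+\varepsilon_V)^2\}$.

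## 3 Pitfalls of Sequential Sampling on Trees

One can turn a derivation into a sequence by fixing a rule for selecting the next open goal, and then run `VGB` with the product of the open goals' scores.

**Example 3.1 (No selection rule helps).** There is one goal, with two actions of weight $1/2$. One is closing, and the other creates two copies of the goal. Then $V=1$. Take $\widehat V=K$.

Under any selection rule, the number of open goals is a simple random walk started at $1$ and absorbed at $0$. Put $\rho=(K+K^{-1})/2\ge5/4$. With the factor $K$ per open goal, the unfinished derivations with $h$ actions have total weight
$$K\rho^h\cdot\Pr\big[\text{a walk with up-probability }\tfrac{K^2}{K^2+1}\text{ survives }h\text{ steps}\big]\ \ge\ K\rho^h(1-K^{-2})\ \ge\ \rho^h.$$
Finished derivations have total weight $1$. So if its horizon exceeds $h$, `VGB` gives them stationary probability at most $\rho^{-h}$. Allowing only $k$ open goals discards a $1/(k+1)$ fraction of the target, so a logarithmic cap cannot give inverse-polynomial accuracy. ◁

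**Remark 3.1 (Known and unknown shapes).** Suppose that every goal announces the size of its derivations. Finishing the smaller subgoal first keeps at most $1+\log_2H$ goals open, and `VGB` then costs $K^{O(\log H)}$.

Without this information, one might let the walk guess which subgoals to postpone, up to $\log_2H$ at a time. On a comb with $\Theta(H)$ teeth there are $H^{\Theta(\log H)}$ such choices, even with a perfect verifier. The main task of this paper is to eliminate these wrong guesses.

## 4 Backtracking with Parked Subgoals

### 4.1 Main Algorithm: SGB

Set
$$\Lambda=2^{20}K^4,\qquad t_j=\Lambda^{j+3}.$$

**States.** A *partial derivation* may contain *holes*, which are goals that have no action yet. Its size and weight count only the expanded nodes.

A *state* $x$ is a partial derivation with a distinguished node, the *cursor*. The *sides* of a node are the siblings of the nodes on the path from the root to it, the node itself included. We require the cursor and each of its sides to be either a hole or the root of a finished derivation. These finished derivations are the *pieces* of $x$. The sides that are holes are *parked*.

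**Moves.** A derivation is a *milestone* if its level is positive and exceeds the levels of all its child subtrees. Let $\kappa(T)=\mathrm{lev}(T)$ for a milestone, and $\kappa(T)=0$ otherwise. The walk runs in continuous time and proposes three kinds of moves.

- **Expand / retract.** The cursor is a hole with goal $g$. Apply an action $a$, and move the cursor to a chosen subgoal if there is one. Each such choice has rate $w(g,a)\prod_{g'\in\mathrm{sub}(g,a)}\widehat V(g')/\widehat V(g)$. The reverse move has rate $1$.
- **Merge / split.** The cursor's parent is the root of a finished derivation $T$. Move the cursor to the parent. This move and its reverse have rate $\Lambda^{-\kappa(T)}$.
- **Switch.** Of the cursor and its sibling, one is a hole and the other is a piece $S$. Move the cursor to the sibling. The rate is $\Lambda^{-\mathrm{lev}(S)}$ in both directions.

**Parking rules.** Let $u$ be a parked hole. Among the pieces inside the subtree of $u$'s sibling, let $\ell_1(u)\ge\ell_2(u)$ be the two largest levels, counted with multiplicity. A missing entry is $-1$. Define
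$$\lambda(u)=\max\{\ell_1(u)-1,\ \ell_2(u)\}.$$
The *requirements* of $x$ form the set $\mathrm{req}(x)$ of pairs $(u,i)$ with $u$ parked and $0\le i\le\lambda(u)$. Requirement $(u,i)$ asks for evidence that derivations of $g_u$ usually have more than $2^i$ nodes.

A state is *$J$-admissible* if its size is at most $2^J$ and, for every $r$, the $r$-th parked hole $u$ from the root satisfies $\max\{\ell_1(u),0\}\le J-r$. All requirements of such a state have $i<J$, so the following recursion is well founded.

> **Algorithm 1. `SGB`: Subgoal-Guided Backtracking**
>
> **$\mathtt{Walk}_J(g,t)$**
> 1. Start at the state $o$ consisting of a single hole with goal $g$.
> 2. Propose moves at the rates above. Reject a proposal $x\to x'$ at once if $x'$ is not $J$-admissible.
> 3. Otherwise run $\mathtt{Test}_{J,i}(g_u)$ for each $(u,i)\in\mathrm{req}(x')\setminus\mathrm{req}(x)$, and accept if all of them pass. Tests use fresh randomness and take no simulated time.
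> 4. Stop when the total time spent at $o$ reaches $t$. Let $L(T)$ be the time spent at the finished derivation $T$ with the cursor at the root, and let $L=\sum_TL(T)$.
>
> **$\mathtt{Test}_{J,i}(g)$.** Run $\mathtt{Walk}_i(g,t_i)$ independently $2(J-i)-1$ times. Pass if a majority of the runs have $L/t_i<3/(8K)$.
>
> **$\mathtt{SGB}(g_0,H,K,\delta)$.** Set $J=\lceil\log_2H\rceil$ and $t=t_J/\delta^2$, and run $\mathtt{Walk}_J(g_0,t)$. Output $T$ with probability $L(T)/L$, or fail if $L=0$. Also output $\widehat Z=\widehat V(g_0)L/t$.

The walk queries the cursor's goal at the start, and whenever it enters a state whose cursor is a hole.

### 4.2 Theoretical Guarantees: Uniform Error

**Theorem 4.1 (Main guarantee).** There is an absolute constant $C$ such that the following holds. Let $H\ge2$ and $\delta\in(0,1/2]$. Suppose that Assumption 2.1 holds and that $\pi_{g_0}(|T|>H)\le\delta$. Then the output law $\widehat\pi$ and the estimate $\widehat Z$ of `SGB` satisfy
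$$D_{\rm TV}(\widehat\pi,\pi_{g_0})\le2\delta,\qquad \mathbb E\,\big|\widehat Z/V(g_0)-1\big|\le2\delta.$$
The expected number of queries and proposals, including those inside tests, is at most
$$N=H^{C\log K}/\delta^2.$$

Apart from its tests, each proposal takes $\mathrm{poly}(H,|\mathcal A|)$ arithmetic operations. If we only know that $\mathbb E_{\pi_{g_0}}|T|\le H$, Markov's inequality gives cost $(H/\delta)^{O(\log K)}$. For fixed $K$, both bounds are fully polynomial.

**Theorem 4.2 (The exponent is necessary).** Let $K\ge2$ and $H\ge3$. Consider instances satisfying Assumption 2.1 with at most $K+1$ actions, in which every derivation has at most $H$ nodes. Any algorithm with total variation error at most $1/6$ on all of them makes at least $K^{\log_2H-2}/144$ expected queries on one of them.

For sequences, the cost of `VGB` is polynomial in $H$ and $K$ jointly. Taking $K=H$ in Theorem 4.2 shows that this is impossible for trees.

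**Remark 4.1 (Large action spaces).** Suppose that actions can only be sampled from $\pi_{\rm ref}$, and that the target probability of an action is at most $\mathcal C_{\rm act}$ times its base probability. Each expansion rate is then at most $K^2\mathcal C_{\rm act}\pi_{\rm ref}(a\mid g)$, so expansions can be simulated by Poisson thinning. The cost recursion in Appendix D is linear, so the total cost grows by a single factor $O(\mathcal C_{\rm act})$.

### 4.3 Guarantees under Rare Unbounded Errors

Now let $\widehat V$ be arbitrary. Call a goal *faulty* if a query at it returns some score that violates the inequalities of Assumption 2.1.

**Theorem 4.3.** Suppose that $\pi_{g_0}(|T|>H)\le\delta\le1/2$, and that $T\sim\pi_{g_0}$ contains a faulty goal with probability at most $\eta$. Then `SGB`, halted after $N/\delta$ queries and proposals, satisfies
$$D_{\rm TV}(\widehat\pi,\pi_{g_0})\le3\delta+N\sqrt\eta .$$

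**Overview of analysis.** The proof has three parts.

1. *Forbidden parking does not block the walk.* If a goal may not be parked, it has small derivations with probability $\Omega(1/K)$. One of these can serve as a temporary stand-in while the sibling is built. A flow argument shows that this costs only a polynomial factor (Appendix C).
2. *Few parking patterns have appreciable weight.* A goal can usually be parked only if it is at least about as large as every piece beside it. Each such side, if finished instead, raises the threshold for the sides above it. So only $O(\log H)$ parking decisions are ambiguous (Appendix D).
3. *Expensive tests are rare.* A move that runs tests up to level $k$ happens with at most $J-k$ parked holes, and at rate at most $\Lambda^{-k}$. As a result, each level of recursion costs a factor $K^{O(1)}$, not $H^{O(1)}$ (Appendix D).

## 5 Conclusion

Constant-factor accuracy on individual subgoals suffices for accurate sampling in polynomial time, and the degree of the polynomial is $\Theta(\log K)$. Our results are theoretical, and the constants in `SGB` are large. Three questions remain.

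- **The leading constant.** Is $H^{\log_2K+O(1)}\mathrm{poly}(K)$ achievable when the shape is unknown?
- **Moment conditions.** Theorem 4.3 needs a polynomially small fault probability. We do not know whether a constant bound on average errors suffices, as it does for sequences.
- **Coupled subgoals.** Our tilt factors over the nodes of a derivation. Subgoals that share variables fall outside the model.

---

# Part I. Additional Discussion

## A Additional Related Work

**Sampling with imperfect verifiers.** The closest works are Sinclair and Jerrum (1989) and Rohatgi et al. (2025). Our expand and retract moves are theirs, written in continuous time. Golowich et al. (2026) and Zhu and Lu (2026) analyze particle methods. Jeon et al. (2026) and Jeon and Tao (2026) extend backtracking to masked diffusion and continuous generation. These guarantees concern one score for the entire partial generation. In our model, the error of that score can be exponential.

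**AND–OR structure.** Lample et al. (2022) and Jain et al. (2026) use per-goal values for proof search. AND/OR importance sampling (Gogate and Dechter, 2008) and divide-and-conquer SMC (Lindsten et al., 2017; Kuntz et al., 2021) exploit a decomposition fixed before sampling. Here the decomposition is itself the object being sampled. Approximate counting for context-free languages (Gore et al., 1997; Meel and de Colnet, 2024) takes an explicit grammar as input. Our set of goals may be infinite and is seen only through queries.

**Techniques.** Bounding open subproblems through subtree sizes is classical (Sethi and Ullman, 1970; Valiant et al., 1983; Esparza et al., 2010). Bootstrapping the weights of states with holes recalls Jerrum et al. (2004). Replacing one finished subtree by another is familiar from grow–prune samplers (Chipman et al., 1998). We use multicommodity flows (Sinclair, 1992), and Lemma B.2 is a standard combination of Kac's moment formula and Thomson's principle. To our knowledge, the parking rule, the stand-in flow and their analysis are new.

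# Part II. Proofs

## B Preliminaries

Fix $J$, and let $q_i(g)$ be the probability that $\mathtt{Test}_{J,i}(g)$ passes. For an admissible state $x$, define
$$\mu_0(x)=w(x)\prod_{\text{holes }u}\widehat V(g_u),\qquad \mu(x)=\mu_0(x)\prod_{(u,i)\in\mathrm{req}(x)}q_i(g_u).$$
Thus $\mu(o)=\widehat V(g)$ for the root goal $g$, and $\mu(T)=w(T)$ for a finished derivation.

An *edge* $e=\{x,x'\}$ is a move together with its reverse. Let $x_e$ be its endpoint of larger size, or either endpoint if the sizes agree. Write the proposal rate from $x_e$ along $e$ as $\Lambda^{-\kappa(e)}$.

**Lemma B.1 (Reversibility).** $\mathtt{Walk}_J$ is a finite Markov chain, reversible with respect to $\mu$, with conductances
$$c(e)=\Lambda^{-\kappa(e)}\mu_0(x_e)\prod_{(u,i)\in\mathrm{req}(x)\cup\mathrm{req}(x')}q_i(g_u).$$

**Proof.** The action set is finite and sizes are bounded, so there are finitely many admissible states. The proposal rates satisfy detailed balance for $\mu_0$. In either direction, the acceptance probability supplies exactly those factors $q_i$ in the union that are missing from the source's weight. ∎

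**Lemma B.2 (Occupation times).** Consider a finite irreducible continuous-time chain, reversible for $\mu$ with conductances $c$. Run it from $o$ until it has spent time $t$ at $o$. The expected time spent at $x$ is $t\mu(x)/\mu(o)$.

Let $\Omega\not\ni o$ be a set of states. For each $x\in\Omega$, choose a random path from $o$ to $x$ that crosses $e$ an expected $N_x(e)$ times. Put $F(e)=\sum_{x\in\Omega}\mu(x)N_x(e)$. Then the time $L$ spent in $\Omega$ satisfies
$$\operatorname{Var}L\le\frac{2t}{\mu(o)}\sum_e\frac{F(e)^2}{c(e)}.$$

**Proof.** Let $G$ be the inverse of the weighted Laplacian with the row and column of $o$ deleted. From $x$, the expected time at $y$ before hitting $o$ is $G(x,y)\mu(y)$. Applying the reduced Laplacian to the constant vector shows that $\sum_xc(o,x)G(x,y)=1$.

Excursions from $o$ form a Poisson process, and those beginning at $x$ have rate $c(o,x)/\mu(o)$. This gives the mean. The variance is $t$ times the second moment under the excursion measure. By the Markov property it equals $2t\,\nu^\top G\nu/\mu(o)$, where $\nu=\mu\mathbf 1_\Omega$.

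Let $f=G\nu$, extended by $f(o)=0$. Then
$$\sum_ec(e)(\nabla_ef)^2=\nu^\top G\nu=\sum_{x\in\Omega}\mu(x)f(x)\le\sum_eF(e)|\nabla_ef|.$$
Cauchy–Schwarz now gives $\nu^\top G\nu\le\sum_eF(e)^2/c(e)$. ∎

We apply this lemma to the states reachable from $o$.

When a piece of level $\ell$ is added beside a parked hole, the pair $(\ell_1,\lambda)$ changes by
$$(\ell_1,\lambda)\mapsto\big(\max\{\ell_1,\ell\},\ \max\{\lambda,\ \ell-1,\ \min(\ell,\ell_1)\}\big). \tag{2}$$
Removing a piece cannot increase $\lambda$. We always have $\ell_1-1\le\lambda\le\ell_1$.

**Lemma B.3 (Which moves run tests).** Only the following moves create new requirements $(u,i)$:

1. an expansion by a closing action, with $i=0$;
2. a merge into a milestone of level $k$, with $i\le k$;
3. a switch from a hole $u$ to a piece of level $k$, for that hole only and with $i<k$.

**Proof.** The bounds in the first two cases follow from (2). A switch changes no pieces, and the hole it parks has $\lambda=k-1$.

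Retractions and the other expansions add no piece, and a hole parked by an expansion has $\lambda=-1$. A merge into a non-milestone at most deletes an entry from the multiset of levels.

Finally, before a piece of level $k$ is split, every parked hole has $\lambda\ge k-1$. The split replaces it by at most one piece of level $k$ and by pieces of lower level. By (2), $\lambda$ does not increase. ∎

## C Accuracy of the Walk

**Proposition C.1.** Under Assumption 2.1, $\mathtt{Walk}_J(g,t)$ satisfies
$$\mathbb E\,L(T)=\frac{t\,w(T)}{\widehat V(g)}\quad\text{for all }|T|\le2^J,\qquad \operatorname{Var}(L/t)\le\frac{64\Lambda^{J+2}}{t}.$$

The proof is by induction on $J$. Throughout this appendix, assume the proposition for all smaller indices.

Let $\gamma=1/(4K)$, and let $k^*(g)$ be the least $k\ge0$ with $\pi_g(\mathrm{lev}(T)\le k)\ge\gamma$.

**Lemma C.2 (Tests).** Let $0\le i<J$.

- (a) If $i<k^*(g)$, then $q_i(g)\ge1-2^{i-J-1}$. Hence $\prod_{i<\min\{k^*(g),J\}}q_i(g)\ge1/2$.
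- (b) If $\pi_g(\mathrm{lev}(T)\le i)\ge1/2$, then $q_i(g)\le2^{i-J-1}$.

**Proof.** The mean of $L/t_i$ is $\pi_g(\mathrm{lev}(T)\le i)\,V(g)/\widehat V(g)$. This is below $1/(4K)$ in case (a) and at least $1/(2K)$ in case (b). The variance is at most $64/\Lambda$. By Chebyshev's inequality, a run falls on the wrong side of $3/(8K)$ with probability at most $1/16$.

With $r=J-i$, the majority is wrong with probability at most $2^{2r-1}16^{-r}\le2^{-r-1}$. These bounds sum to at most $1/2$ over $i<J$. ∎

### C.1 Paths with Stand-ins

A *stand-in* for $g$ is a sample from $\pi_g$ conditioned on having level at most $k^*(g)$. Stand-ins appear only in the analysis.

We define a random path $\mathrm{Build}(T)$ from $o$ to the state $T$, by recursion on $|T|$. If $T$ has one node, expand. If its root has one child subtree $T'$, expand, follow $\mathrm{Build}(T')$, and merge.

Suppose the root has two child subtrees $U_0,U_1$, named so that $|U_0|\ge|U_1|$. Call these the *true* subtrees. Independently draw a stand-in $U_2$ for the goal of $U_0$ and a stand-in $U_3$ for the goal of $U_1$. Consecutive $U_j$ occupy opposite child positions.

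Let $m\ge1$ be the first index for which $\mathrm{lev}(U_m)\le k^*(g')$, where $g'$ is the goal opposite $U_m$. If this condition fails at $j\in\{1,2\}$, then $\mathrm{lev}(U_{j+1})<\mathrm{lev}(U_j)$. If it fails at both, it holds at $3$, because $U_3$ is then smaller than the stand-in $U_2$. Hence $m\le3$ and $|U_0|\ge\dots\ge|U_m|$.

The path is as follows.

1. Expand the root, placing the cursor in the position of $U_m$. Follow $\mathrm{Build}(U_m)$, and switch to the hole.
2. For $j=m-1,\dots,0$: follow $\mathrm{Build}(U_j)$ and merge. If $j\ge1$, split toward $U_{j+1}$ and erase it by following $\mathrm{Build}(U_{j+1})$ backward.

Each recursive call has a *target*, which it builds or erases, and a fixed *neighbor* in the opposite position. The target is true or a stand-in. The neighbor is true, a stand-in, or a hole. In each child position, each of these six combinations occurs at most once.

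Define
$$\underline c(e)=\Lambda^{-\kappa(e)}\,w(x_e)\prod_{\text{holes }u\text{ of }x_e}\frac{V(g_u)}2 .$$

**Lemma C.3.** If $|T|\le2^J$, every state of $\mathrm{Build}(T)$ is $J$-admissible, and every edge of it has $c(e)\ge\underline c(e)>0$.

**Proof.** By induction, all states of $\mathrm{Build}(T)$ have size at most $|T|$.

A hole $u$ is parked only during a call $\mathrm{Build}(U_m)$ in step 1 at its parent. The pieces beside it then have total size at most $|U_m|$. Therefore $\ell_1(u)\le\mathrm{lev}(U_m)$ and $\ell_2(u)<\mathrm{lev}(U_m)$, so
$$\lambda(u)<\mathrm{lev}(U_m)\le k^*(g_u).$$

Nested targets never grow, and $U_m$ has less than half the size of the enclosing target. The target beside the $r$-th parked hole thus has size at most $2^{J-r}$. This proves admissibility. The conductance bound follows from Lemma B.1, Lemma C.2(a) and $\widehat V\ge V$. ∎

### C.2 The Energy of the Flow

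Many derivations route through the same state, because a state does not record which of its subtrees are stand-ins. We control this by discounting each derivation by a power of its size.

Define $p$ by $2^p=32\gamma^{-2}$, so that $\Lambda=4^{p+1}$. Let $N_T(e)$ be the expected number of times $\mathrm{Build}(T)$ crosses $e$. Ignoring admissibility, put
$$F_g(e,y)=y^{-p}\sum_{|T|=y}w(T)N_T(e),\qquad \mathcal E_g(n)=\sum_e\frac1{\underline c(e)}\sum_{y+y'\le n}F_g(e,y)F_g(e,y'),$$
where $T$ ranges over derivations of $g$.

If the root of $T$ has two children, let $\sigma(T)$ be the level of the smaller child subtree. Otherwise let $\sigma(T)=0$. Set $\psi(T)=\Lambda^2(4^{\kappa(T)}+4^{\sigma(T)})$.

**Lemma C.4.** For all $g$ and $n$,
$$\mathcal E_g(n)\le\sum_{|T|\le n}w(T)\sum_{v\in T}\psi(T_v).$$

**Proof.** We induct on $n$; the left side vanishes for $n\le1$. For derivations $T',S$ of a goal $g'$ and a stand-in $Y$ for $g'$,
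$$w(T')\Pr[Y=S]\le\gamma^{-1}\,w(S)\,\pi_{g'}(T'). \tag{3}$$
So at a cost of $\gamma^{-1}$, we may treat a stand-in as a true subtree, and the displaced true subtree as an independent sample.

Call an edge *local* if it expands the root, merges into the root, or switches between the root's children. Call it *inner* otherwise.

**Local edges.** An edge contributes at most $\big(\sum_{y\le n}F_g(e,y)\big)^2/\underline c(e)$.

*Expansions.* Let $W_a$ be the total weight of derivations of size at most $n$ with root action $a$. An edge expanding by $a$ has $\sum_{y\le n}F_g(e,y)\le W_a\le4\underline c(e)$. There are at most two such edges, so together they contribute at most $8W_a$.

*Merges.* Consider an edge merging into a finished derivation $X$. Only paths $\mathrm{Build}(T)$ with $|T|\ge|X|$ use it. Each child of $X$ is true or a stand-in, and each of these at most four combinations uses the edge at most once. By (3),
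$$\sum_yF_g(e,y)\le4\gamma^{-2}w(X)|X|^{-p}.$$
Also $\underline c(e)=\Lambda^{-\kappa(X)}w(X)$ and $|X|>2^{\kappa(X)-1}$. Hence the at most two edges at $X$ contribute at most $32\gamma^{-4}4^{p}\,4^{\kappa(X)}w(X)$. They contribute only if $|X|\le n$.

*Switches.* Consider a switch under action $a$ between a piece $S$ of level $k$ and a hole with goal $g'$. It is used only when $S=U_m$. The true subtree $T'$ at $g'$ then satisfies $|T'|\ge|S|$, and $|T|\ge|S|+|T'|+1>2^k$.

Let $W\le V(g')$ be the total weight of the $T'$ with $|S|\le|T'|\le n-|S|-1$. Since $S$ is true or a stand-in, (3) gives
$$\sum_{y\le n}F_g(e,y)\le2\gamma^{-1}2^{-kp}\,w(g,a)w(S)W.$$
Here $\underline c(e)=\Lambda^{-k}w(g,a)w(S)V(g')/2$, so the contribution is at most $8\gamma^{-2}4^k\,w(g,a)w(S)W$. Charge it to the derivations with root action $a$ and children $S,T'$. Each of these has $\sigma=k$ and is charged at most twice.

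Altogether, the local edges contribute at most $\sum_{|T|\le n}w(T)\psi(T)$.

**Inner edges, one subgoal.** Suppose $a$ has a single subgoal $g_1$. Flows and conductances are both multiplied by $w(g,a)$, and sizes increase by one. These edges therefore contribute at most $w(g,a)\,\mathcal E_{g_1}(n-1)$.

**Inner edges, two subgoals.** Fix $a$ and the child position containing the cursor. Let $g_1$ be its goal and $g'$ the opposite goal. An inner edge is a pair $(S,e')$, where $e'$ is an edge for $g_1$ and $S$ is a derivation of $g'$ or a hole $\circ$. With the convention $w(\circ)=V(g')/2$,
$$\underline c(S,e')=w(g,a)\,w(S)\,\underline c(e').$$

Let $\varepsilon=4\gamma^{-2}2^{-p}=1/8$. For a nonincreasing function $\varphi\ge0$, define
$$
\begin{aligned}
P_\circ\varphi(y)&=\varepsilon\,\mathbb E_{S'\sim\pi_{g'}}\big[\mathbf 1\{|S'|\ge y\}\,\varphi(y+|S'|+1)\big],\\
P_S\varphi(y)&=\big(\mathbf 1\{|S|<y\}+\varepsilon\mathbf 1\{|S|\ge y\}\big)\,\varphi(y+|S|+1)+P_\circ\varphi(y)\qquad(S\ne\circ).
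\end{aligned}
$$
We claim that
$$\sum_yF_g((S,e'),y)\,\varphi(y)\le w(g,a)\,w(S)\sum_yF_{g_1}(e',y)\,P_S\varphi(y). \tag{4}$$

To prove this, consider a recursive call of $\mathrm{Build}(T)$ in the chosen position, with neighbor $S$ and a target of size $y$. Let $T'$ be the true subtree at $g'$.

If the target is $U_0$ and $|T'|<y$, then $S=T'$ and $|T|=y+|S|+1$. Since $|T|^{-p}\le y^{-p}$, these calls are covered by the term with $\mathbf 1\{|S|<y\}$.

In every other call, both true subtrees have size at least $y$. Hence
$$|T|^{-p}\varphi(|T|)\le2^{-p}y^{-p}\,\mathbf 1\{|T'|\ge y\}\,\varphi(y+|T'|+1).$$
Apply (3) to the target and to the neighbor whenever they are stand-ins. For a hole, use $w(T')=2w(\circ)\pi_{g'}(T')$. Each of the six combinations then has coefficient at most $\gamma^{-2}2^{-p}$. The two with a true neighbor are covered by the term $\varepsilon\mathbf 1\{|S|\ge y\}$, and the other four by $P_\circ\varphi$. This proves (4).

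Now apply (4) in each variable to $\varphi(y,y')=\mathbf 1\{y+y'\le n\}$. After the first application, the function is still nonincreasing in the other variable. The edges under consideration contribute at most
$$w(g,a)\sum_{e'}\frac1{\underline c(e')}\sum_{y,y'}F_{g_1}(e',y)F_{g_1}(e',y')\sum_Sw(S)\,(P_S\otimes P_S)\varphi(y,y'),$$
where the last sum includes $S=\circ$.

Fix $y,y'$, and consider the derivations of $g'$ of size less than $n-y-y'$. Let $W_0$ be the weight of those of size less than $\min\{y,y'\}$, and $W_1$ the weight of the rest. For $S\ne\circ$, the product $P_S\otimes P_S$ expands into nine terms.

- The term without $\varepsilon$ sums over $S$ to at most $W_0$.
- Four terms have coefficient $\varepsilon$ and four have coefficient $\varepsilon^2$. Each forces $S$, or an independent sample $S'$, to be one of the derivations counted by $W_1$. Apart from its coefficient, each sums to at most $W_1$.

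The case $S=\circ$ adds at most $\varepsilon^2W_1$. So the last sum is at most
$$W_0+(4\varepsilon+5\varepsilon^2)W_1\le W_0+W_1.$$
These edges therefore contribute at most
$$w(g,a)\sum_{S\ne\circ}w(S)\,\mathcal E_{g_1}(n-|S|-1).$$

Sum over actions and child positions, and apply the induction hypothesis. The inner edges account for the terms of the lemma with $v$ below the root, and the local edges for the root term. ∎

**Proof of Proposition C.1.** Let $|T|\le n=2^{J+1}$. The minimal subtrees of level at least $k$ are disjoint, so there are at most $n2^{1-k}$ of them. They include all milestones of level $k$. They also outnumber the nodes with two child subtrees of level at least $k$.

Thus each of $\kappa(T_v)=k$ and $\sigma(T_v)=k$ holds at no more than $n2^{1-k}$ nodes; for $k=0$ this is trivial. It follows that
$$\sum_v\psi(T_v)\le2\Lambda^2\sum_{k=0}^{J+1}4^k\,n2^{1-k}\le8\Lambda^2n^2=32\Lambda^24^J.$$

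The flow $F(e)=\sum_{|T|\le2^J}w(T)N_T(e)$ is at most $2^{Jp}\sum_{y\le2^J}F_g(e,y)$. By Lemmas C.3 and C.4,
$$\sum_e\frac{F(e)^2}{c(e)}\le4^{Jp}\,\mathcal E_g(2^{J+1})\le32\Lambda^{J+2}V(g).$$
Lemma C.3 also shows that every derivation of size at most $2^J$ is reachable from $o$. Lemma B.2 and $\mu(o)=\widehat V(g)\ge V(g)$ give both claims. ∎

## D Cost of the Walk

To prove Theorems 4.1 and 4.3 together, we count the queries made at an arbitrary set $\mathcal B$ of goals. Define
$$f(g)=\pi_g(T\text{ contains a goal in }\mathcal B),\qquad M(T)=\max_{v\in T}\sqrt{f(g_v)},\qquad \|T\|_j=\min\{|T|,2^j\}.$$

Reveal $T\sim\pi_g$ in depth-first order, stopping at the first goal with $f\ge s^2$. Its subtree is still a fresh sample, so $\Pr[M\ge s]\le f(g)/s^2$. Integrating over $s$ gives
$$\mathbb E_{\pi_g}M\le2\sqrt{f(g)}. \tag{5}$$

**Proposition D.1.** Under Assumption 2.1, there is $R=K^{O(1)}$ such that for $t\ge t_J$, the expected number of queries at $\mathcal B$ made by $\mathtt{Walk}_J(g,t)$ and its tests is at most
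$$(t/t_J)\,R^{J+1}\,\mathbb E_{\pi_g}\big[\|T\|_JM(T)\big].$$
When $\mathcal B=\mathcal G$, the same bound holds with all proposals counted as well.

### D.1 Counting Parking Patterns

Let $n=2^J$. For $-1\le\lambda<J$, define $\omega_\lambda(T)=1$ if $\mathrm{lev}(T)>\lambda$, and $\omega_\lambda(T)=|T|/n$ otherwise.

**Lemma D.2.** $\prod_{0\le i\le\lambda}q_i(g)\le2\,\mathbb E_{\pi_g}\omega_\lambda(T)$.

**Proof.** Let $m$ be least with $\pi_g(\mathrm{lev}(T)\le m)\ge1/2$. Then $\pi_g(\mathrm{lev}(T)\ge m)\ge1/2$. If $m>\lambda$, the right side is at least $1$.

Otherwise, Lemma C.2(b) bounds the left side by $q_m(g)\le2^{m-1}/n$. Every $T$ of level at least $m$ has $\omega_\lambda(T)\ge2^{m-1}/n$, which gives the claim. ∎

Write $x\preceq T$ if the derivation $T$ is obtained by filling the holes of $x$. By Lemmas B.2 and D.2 and $V\le\widehat V\le KV$, the expected time spent in state $x$ is at most
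$$tK\;\mathbb E_{T\sim\pi_g}\Big[\mathbf 1\{x\preceq T\}\prod_{u\text{ parked}}2K\,\omega_{\lambda(u)}(T_u)\Big]. \tag{6}$$

For $0\le k\le J$, an admissible state has *class $k$* if it has at most $J-k$ parked holes and each has $\ell_1\ge k-2$. Every admissible state has class $0$.

**Lemma D.3.** Fix a derivation $T$ of any size, and let $D=J-k$.

- (a) For each node $v$, the sum of $\prod_{u\text{ parked}}\omega_{\lambda(u)}(T_u)$ over the class-$k$ states $x\preceq T$ with cursor $v$ is at most $2^{3D+7}e^{D+1}$.
- (b) Let $\mathcal I$ be an antichain of nodes of $T$. Suppose each of them is the cursor, its parent, or its sibling in some class-$k$ state $x\preceq T$. Then $\sum_{v\in\mathcal I}\|T_v\|_J\le2^{D+2}\|T\|_J$.

**Proof.** (a) There are two choices for whether the cursor is a hole. After making this choice, scan the sides from the cursor to the root, deciding for each whether it is parked or finished. Track $(\ell_1,\lambda)$ for the pieces seen so far, using (2). While $\ell_1<k-2$, every side must be finished, so there is no choice.

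From then on, call a side *low* if its level in $T$ is at most the current $\lambda$, and *high* otherwise. Parking a side, or finishing a low side, leaves $(\ell_1,\lambda)$ unchanged. Finishing a high side increases $\ell_1+\lambda$.

This sum starts at no less than $2k-5$ and never exceeds $2J$. So at most $2D+5$ high sides are finished, and at most $D$ are parked. The decisions at high sides therefore form one of fewer than $2^{3D+6}$ binary strings. This string determines which sides are low.

Fix a string that arises from some class-$k$ state. In that state, the finished low sides have total size at most $n$. There are at most $D$ parked low sides, each of size at most $n$ in $T$. Summing over all ways to park low sides thus gives at most
$$\prod_{s\text{ low}}(1+|T_s|/n)\le e^{D+1}.$$

(b) Let $s(v)$ be the sum of $\|T_u\|_J/n$ over the sides $u$ of $v$. A cursor in a class-$k$ state has $s(v)\le D+1$, since its pieces have total size at most $n$. Its parent and its sibling have $s\le D+2$. It therefore suffices to prove that every antichain satisfies
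$$\sum_{v\in\mathcal I}\|T_v\|_J\,2^{-s(v)}\le\|T\|_J.$$

Induct on $T$. The claim is immediate if the antichain is the root or the root has one child. Otherwise let $\alpha n$ and $\beta n$ be the truncated sizes of the two child subtrees, so that $\alpha,\beta\in[0,1]$. Since $2^{-z}\le1-z/2$ on $[0,1]$,
$$\alpha2^{-\beta}+\beta2^{-\alpha}\le\alpha+\beta-\alpha\beta\le\min\{1,\alpha+\beta\}\le\|T\|_J/n. \qquad∎$$

By part (a), the class-$k$ states with a given cursor contribute a total of $K^{O(D+1)}$ inside the expectation in (6). All implicit constants below are absolute and independent of $R$.

### D.2 Proof of Proposition D.1

We induct on $J$ and assume $R\ge2$. Apart from the initial query, all the bounds below are linear in $t$, so take $t=t_J$. Write $Q=\mathbb E_{\pi_g}[\|T\|_JM(T)]$.

The expected number of proposals of a move is its rate times the expected time at its source. Tests use fresh randomness, so their expected cost is this number times their expected cost per proposal. By Lemma B.3, there are four contributions.

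**The walk's own work.** By (1), the total expansion rate in any state is at most $2K^2$. The total proposal rate is thus at most $3K^2$. The walk starts and ends at $o$, so it enters each state as often as it leaves it.

If the cursor's goal lies in $\mathcal B$, then $M(T)=1$ for every $T\succeq x$. The cursor has depth at most $n$, and the nodes at one depth form an antichain. By (6) and Lemma D.3 with $k=0$, this work is at most
$$Q+t_J\cdot 6K^2(n+1)K^{O(J+1)}Q\le K^{O(J+1)}Q.$$

**Tests after closing expansions.** These occur only if $J\ge1$. Closing expansions have total rate at most $1$ in each state. Each one runs $\mathtt{Walk}_0$ at most $2J$ times on each of at most $J$ parked holes.

By induction and (5), a run at $g_u$ costs at most $2R\sqrt{f(g_u)}$, which is at most $2RM(T)$ for every $T\succeq x$. The same count as above gives a total of $K^{O(J)}RQ$.

**Tests after milestone merges.** Let the milestone have level $k$, with $1\le k<J$, and put $D=J-k$. Tests run only if the destination is admissible, so there are at most $D$ parked holes. The larger child subtree of the milestone has level at least $k-2$. Hence the source state has class $k$.

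For every $T\succeq x$, induction and (5) bound the cost of one proposal by
$$D\sum_{i\le k}2(J-i)\,R^{i+1}2^i\cdot2M(T)\le16D^2R^{k+1}2^kM(T).$$
The milestones of level $k$ in $T$ form an antichain, and each has size greater than $2^{k-1}$. By Lemma D.3(b), the number of possible cursors is at most $2^{D+4-k}\|T\|_J$.

The rate is $\Lambda^{-k}$, and $t_J\Lambda^{-k}=\Lambda^{D+3}$. The total is therefore $K^{O(D)}R^{k+1}Q$.

**Tests after switches.** Suppose the cursor moves from a hole $v$ to a piece of level $k$, with $1\le k<J$. The source again has class $k$. By induction, one proposal costs at most
$$8DR^{k+1}\,\mathbb E_{T'\sim\pi_{g_v}}\big[\|T'\|_kM(T')\big].$$
The cursor carries no factor $\omega$ in (6). Given $x\preceq T$, the subtree $T_v$ has law $\pi_{g_v}$ and is independent of the fillings of the other holes. We may therefore replace this last expectation by the factor $\|T_v\|_kM(T_v)\le\|T_v\|_kM(T)$ inside (6).

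There are two kinds of cursors.

- If $\mathrm{lev}(T_v)<k$, then $T_v$ is a maximal subtree of level less than $k$. These nodes form an antichain, and $\|T_v\|_k=\|T_v\|_J$.
- If $\mathrm{lev}(T_v)\ge k$, then the parent has level greater than $k$, so the sibling is a maximal subtree of level at most $k$. These siblings form an antichain, and $\|T_v\|_k$ is at most twice the sibling's size.

Lemma D.3(b) gives $\sum_v\|T_v\|_k\le3\cdot2^{D+2}\|T\|_J$. The rate is again $\Lambda^{-k}$, so the total is $K^{O(D)}R^{k+1}Q$.

**Summing.** For an absolute constant $c_0$, the whole cost is at most
$$\Big(K^{c_0(J+1)}+\sum_{k=0}^{J-1}K^{c_0(J-k)}R^{k+1}\Big)Q.$$
With $R=3K^{c_0}$, this is at most $(\tfrac13+\tfrac12)R^{J+1}Q$. ∎

## E Proofs of the Main Theorems

### E.1 Proof of Theorem 4.1

Let $\bar\pi$ be $\pi_{g_0}$ conditioned on $|T|\le2^J$. Then $D_{\rm TV}(\bar\pi,\pi_{g_0})\le\delta$.

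Proposition C.1 gives $\mathbb EL(T)/\mathbb EL=\bar\pi(T)$, $\mathbb E[L/t]\ge1/(2K)$ and $\operatorname{Var}(L/t)\le64\delta^2/\Lambda$. Hence $\mathbb E|L/\mathbb EL-1|\le\delta$. Counting failure as a separate outcome,
$$2D_{\rm TV}(\widehat\pi,\bar\pi)\le\Pr[L=0]+\mathbb E\Big[\mathbf 1\{L>0\}\sum_TL(T)\Big|\frac1L-\frac1{\mathbb EL}\Big|\Big]=\mathbb E\Big|\frac L{\mathbb EL}-1\Big|\le\delta.$$
This proves the sampling bound. Since $(1-\delta)V(g_0)\le\mathbb E\widehat Z\le V(g_0)$, the bound on $\widehat Z$ follows too.

Proposition D.1 with $\mathcal B=\mathcal G$ bounds the cost by $\delta^{-2}R^{J+1}2^J$. Choose $C$ so that $N$ is at least twice this quantity. ∎

### E.2 Proof of Theorem 4.2

Let $m=\lfloor K\rfloor+1\ge3$, $\beta=1/(m-1)$ and $d=\lfloor\log_2(H+1)\rfloor-1\ge1$.

The root goal has height $d$. A goal of positive height has $m$ actions, each of weight $(m-1)/m$. Each action creates two new goals of height one less. A goal of height $0$ has one closing action. All derivations of the root have $2^{d+1}-1\le H$ nodes.

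Call the root *hot*. At each hot goal of positive height, choose one action uniformly at random and make both its subgoals hot. All other goals are *cold*. The closing action has weight $1$ at a hot goal and $\beta$ at a cold goal. We have
$$m\cdot\frac{m-1}m\,\beta^2=\beta,\qquad \frac{m-1}m\big(1+(m-1)\beta^2\big)=1.$$
By induction on height, cold goals have value $\beta$ and hot goals have value $1$. So $\widehat V\equiv1$ satisfies Assumption 2.1. The target takes the chosen action at the root with probability $1-1/m$.

Suppose an algorithm makes at most $q$ expected queries on each such instance. Halt it after $12q$ queries, which changes its output with probability at most $1/12$. Compare it with a run in which every closing weight is reported as $\beta$. That run is independent of the random choices, and the two runs agree until a hot goal of height $0$ is queried.

Each goal of height $0$ is hot with probability $m^{-d}$. The original algorithm therefore outputs the chosen root action with probability at most $1/m+1/12+12qm^{-d}$. Its accuracy requires probability at least $1-1/m-1/6$. Since $m\ge3$,
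$$q\ge m^d/144\ge K^{\log_2H-2}/144. \qquad∎$$

### E.3 Proof of Theorem 4.3

Repair $\widehat V$ by replacing every inaccurate score by the true value. The repaired verifier satisfies Assumption 2.1. By Theorem 4.1 and Markov's inequality, the halted algorithm with this verifier has error at most $3\delta$.

Couple the runs with the original and repaired verifiers. They agree until a faulty goal is queried. Let $\mathcal B$ be the set of faulty goals. By Proposition D.1 and (5), the repaired run makes at most
$$\delta^{-2}R^{J+1}2^J\cdot2\sqrt\eta\le N\sqrt\eta$$
such queries in expectation. This bounds the probability that the two runs differ. ∎
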